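\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eye}{\bm{i}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\dKT}{d_{\mathrm{KT}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\MMSE}{MMSE}
\renewcommand{\hat}{\widehat}

\title{A short proof of the thresholds for inferring a ranked community}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
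Kunisky, Spielman, Wein, and Yu located the statistical and computational thresholds for detecting and recovering a \emph{planted ranked subgraph} when all parameters are powers of the number of vertices.
We give a short proof of this phase diagram, including all four upper bounds and all four lower bounds.
The lower bounds, originally obtained by four different methods, follow from one expansion of the likelihood ratio and one count of spanning trees.
Each statistical lower bound is an instance of the same inequality as its computational counterpart.
The argument also extends both computational lower bounds to polynomials of degree $n^{\Omega(1)}$, from degree $(\log n)^{2-\varepsilon}$ for detection and $n^{o(1)}$ for recovery.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{planted ranked subgraph (PRS) model} of Kunisky, Spielman, Wein, and Yu \cite{KSWY}.
It describes a random directed graph with a hidden community that has an ordinary number of edges, but whose edges tend to respect a hidden order.

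A \emph{ranking} is a pair $(S,\sigma)$, where $S\subseteq[n]$ and $\sigma:S\to\{1,\dots,|S|\}$ is a bijection.
Its \emph{matrix} $X\in\{0,\pm1\}^{n\times n}$ has $X_{ij}=\sgn(\sigma(j)-\sigma(i))$ for $i,j\in S$ and is zero elsewhere.
We encode a directed graph by a skew-symmetric matrix $Y\in\{0,\pm1\}^{n\times n}$, with $Y_{ij}=1$ for an edge from $i$ to $j$.

\begin{definition}[PRS model]
Let $1\le k\le n$, $0<p\le1$, and $0<q\le\frac12$.
Given $X$, draw the entries $Y_{ij}$ with $i<j$ independently according to
\[
\PP[Y_{ij}=\pm1]=p\left(\tfrac12\pm qX_{ij}\right),\qquad \PP[Y_{ij}=0]=1-p.
\]
The \emph{null model} $\sQ$ has $X=0$.
In the \emph{planted model} $\sP$, $X$ is the matrix of $(S,\sigma)$, where $S$ contains each vertex independently with probability $k/n$ and $\sigma$ is uniform given $S$.
\end{definition}

The main result of \cite{KSWY} is the phase diagram of this model in the log-density setting, stated there in four parts as Theorems~1.5--1.8.
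Its proof takes about twenty-five pages and six appendices.
We reprove all four parts.
Apart from textbook facts, we use only a standard bound on the norm of a random matrix, of the kind also cited in \cite{KSWY}, and only for the spectral algorithm.
We do not treat the separate results of \cite{KSWY} on tournaments.

\subsection{Detection and Recovery}

The success criteria are those of \cite{KSWY}, and all limits are as $n\to\infty$.

\begin{definition}[Strong and weak detection]
A test $T(Y)\in\{0,1\}$ achieves \emph{strong detection} if $\sQ[T=1]+\sP[T=0]=o(1)$, and \emph{weak detection} if this sum is at most $1-\Omega(1)$.
\end{definition}

\begin{definition}[Hamming and Kendall tau distances]
For rankings $(S,\sigma)$ and $(S',\sigma')$, put $\dH(S,S')=|S\triangle S'|$, and let $\dKT(\sigma,\sigma')$ count the pairs in $S\cap S'$ that $\sigma$ and $\sigma'$ order differently.
\end{definition}

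\begin{definition}[Strong and weak recovery]
An estimator $(\hat S,\hat\sigma)$ achieves \emph{strong recovery} if, under $\sP$, $\EE\,\dH(S,\hat S)=o(k)$ and $\EE\,\dKT(\sigma,\hat\sigma)=o(k^2)$.
It achieves \emph{weak support recovery} if $\EE\,\dH(S,\hat S)\le(1-\Omega(1))k$.
\end{definition}

\subsection{Main Results: Log-Densities}

Fix $\alpha,\beta,\gamma\in(0,1)$.
The \emph{log-density setting}, assumed below unless stated otherwise, is
\[
q=n^{-\alpha},\qquad k=n^{\beta},\qquad p=n^{-\gamma}.
\]
The theorems are numbered as in \cite{KSWY}.
The computational lower bounds have the same formal meaning as there, which we recall in Section~\ref{sec:low-deg}.

\begin{theorem}[Computational detection]\label{thm:cd}
\leavevmode
\begin{itemize}
\item For $\beta>\frac23\alpha+\frac13\gamma+\frac12$, thresholding a quadratic polynomial in $Y$ gives strong detection in polynomial time.
\item For $\beta<\frac23\alpha+\frac13\gamma+\frac12$, polynomials of degree at most $n^{2\alpha+\gamma}/8$ fail at weak detection.
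\end{itemize}
\end{theorem}

\begin{theorem}[Statistical detection]\label{thm:sd}
Put $\beta_*=\min\{2\alpha+\gamma,\ \frac23\alpha+\frac13\gamma+\frac12\}$.
\begin{itemize}
\item For $\beta>\beta_*$, some test achieves strong detection.
\item For $\beta<\beta_*$, no test achieves weak detection.
\end{itemize}
\end{theorem}

\begin{theorem}[Computational recovery]\label{thm:cr}
\leavevmode
\begin{itemize}
\item For $\beta>\alpha+\frac12\gamma+\frac12$, rounding the top eigenvector of the Hermitian matrix $\eye Y$ gives strong recovery in polynomial time.
The same is true for all parameter sequences with $q=\omega(\frac{\sqrt n}{k\sqrt p})$, $p=\Omega(\frac{\log n}{n})$, and $k=\omega(1)$.
\item For $\beta<\alpha+\frac12\gamma+\frac12$, polynomials of degree at most $n^{2\alpha+\gamma}/8$ fail at weak support recovery.
\end{itemize}
\end{theorem}

\begin{theorem}[Statistical recovery]\label{thm:sr}
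\leavevmode
\begin{itemize}
\item For $\beta>2\alpha+\gamma$, the ranking of $\lfloor k\rfloor$ vertices best aligned with $Y$ (a variant of the maximum likelihood estimator) achieves strong recovery.
\item For $\beta<2\alpha+\gamma$, no estimator achieves weak support recovery, let alone strong recovery.
\end{itemize}
\end{theorem}

The main simplification is in the lower bounds.
We expand the likelihood ratio as a sum over graphs.
Up to size about $1/(pq^2)$, connected graphs weigh little more than trees, and their total weight is bounded by a geometric series.
Larger graphs drop out for one of two reasons: either the algorithm has low degree, or the community is too small to contain them.
The first reason gives the computational bounds and the second gives the statistical bounds.

\subsection{Related Work}

The model, the thresholds, and the algorithms are due to \cite{KSWY}, building on \cite{KSY}.
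Our upper bounds are shorter analyses of their algorithms.
We follow their plan for the spectral method, and we use one exhaustive search for both statistical upper bounds.
The cancellation of isolated edges in Proposition~\ref{prop:det} is a special case of their parity argument.
The truncation to $|S|\le2k$ appears there and in \cite{HWX}.

For the lower bounds, \cite{KSWY} use a graph count with three cases for computational detection, and moment generating functions of inversions and of a cubed binomial for statistical detection.
For computational recovery they use the recursion of Schramm and Wein \cite{SW22}, and for statistical recovery a Kullback--Leibler computation.
Section~\ref{sec:analysis} replaces all four arguments.
We know of no other proof of the phase diagram.

The closest work in technique is by Sohn and Wein \cite{SW25}, who prove low-degree estimation bounds for planted submatrix and planted dense subgraph using a dual certificate that depends on the latent variables.
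The function $g$ in Proposition~\ref{prop:rec} is the PRS analog of their certificate, and that idea is theirs.
Their method builds an orthonormal family in the noise and latent variables, computes a matrix of inner products, removes disconnected graphs, and solves a linear system.
We avoid these steps by reading $g$ off a factorization of the likelihood ratio.
This derivation accommodates a bound on $|S|$ at no cost, so it also gives the statistical lower bound.
A conditional version of the method of \cite{SW25} was developed in \cite{FS} for sparser models.
Other approaches to low-degree recovery use almost orthonormal bases \cite{CGGV} or, assuming a low-degree conjecture, reductions to testing \cite{Li}.

Counting connected graphs through spanning trees is standard in cluster expansions and is used in \cite{SW22,SW25}.
For submatrix detection, Carpentier and Verzelen \cite[Theorem~3.1]{CV} already derive statistical and low-degree lower bounds from a single inequality.

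\section{Notations}

We abbreviate
\[
\rho=\frac kn,\qquad \lambda=4pq^2\le1,\qquad \mu=\frac{k^2}{n}=n\rho^2 .
\]
In the log-density setting $\rho\to0$, and the thresholds are the points where the following exponents change sign:
\begin{equation}\label{eq:dictionary}
\lambda^2\mu^3=16\,n^{6(\beta-\frac23\alpha-\frac13\gamma-\frac12)},\qquad
\lambda\mu=4\,n^{2(\beta-\alpha-\frac12\gamma-\frac12)},\qquad
\lambda k=4\,n^{\beta-2\alpha-\gamma}.
\end{equation}

We generate the planted ranking from independent labels $\xi_i=(\theta_i,u_i)$, where $\theta_i\sim\mathrm{Bern}(\rho)$ and $u_i\sim\mathrm{Unif}[0,1]$ are independent.
Thus $S=\{i:\theta_i=1\}$ and $X_{ij}=\theta_i\theta_j\sgn(u_j-u_i)$.
We write $s=|S|$ and $Z=Y-2pqX$.
Given $\xi$ (or under $\sQ$), the $Z_{ij}$ with $i<j$ are independent and centered, with $|Z_{ij}|\le2$ and variance at most $p$.

For $e=\{i,j\}$ with $i<j$, $M_e$ means $M_{ij}$, and $\langle M,M'\rangle=\sum_eM_eM'_e$.
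A \emph{graph} is a set $A\subseteq\binom{[n]}2$, and $V(A)$ is the set of endpoints of its edges.
We put
\[
X^A=\prod_{e\in A}X_e,\qquad \chi_A=\prod_{e\in A}2qY_e .
\]
Norms are Euclidean for vectors and operator norms for matrices, and $\eye$ is the imaginary unit.
``With high probability'' means with probability $1-o(1)$.

\section{Preliminaries}

\subsection{Low-Degree Polynomial Algorithms}\label{sec:low-deg}

See \cite{Hop,KWB,SW22} for background on this framework.
We say that polynomials of degree at most $D$ \emph{fail at weak detection} if there is $\eta=o(1)$ such that all of them satisfy
\begin{equation}\label{eq:fail}
|\EE_\sP f-\EE_\sQ f|\le\eta\sqrt{\Var_\sQ f}.
\end{equation}
This excludes weak separation in the sense of \cite{KSWY}.
By Cauchy--Schwarz it also gives the statement proved there, that $\Adv_{\le D}=\sup_{\deg f\le D}\EE_\sP f/\sqrt{\EE_\sQ f^2}\le\sqrt{1+\eta^2}=1+o(1)$.
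We say that they \emph{fail at weak support recovery} if
\[
\MMSE_{\le D}=\inf_{\deg F_1,\dots,\deg F_n\le D}\EE_\sP\|F(Y)-\theta\|^2\ge(1-o(1))k .
\]

\subsection{Low-Degree Analysis of Planted Ranked Subgraph Model}\label{sec:analysis}

Given $\xi$, the likelihood ratio of $Y$ with respect to $\sQ$ is
\begin{equation}\label{eq:L}
L=\prod_e(1+2qX_eY_e)=\sum_AX^A\chi_A ,
\end{equation}
so $\EE_\sP h=\EE_\sQ\EE_\xi[hL]$ for any bounded $h(\xi,Y)$.
If $X$ vanishes on all edges of $A\cup B$, then
\begin{equation}\label{eq:orth}
\EE[\chi_A\chi_B\mid\xi]=\lambda^{|A|}\One\{A=B\},\qquad
\EE[\chi_Af(Y)\mid\xi]=0\quad\text{if }\deg f<|A|.
\end{equation}
Indeed, the $Y_e$ are conditionally independent, those in $A\cup B$ have mean $0$ and variance $p$, and a monomial of degree less than $|A|$ omits some $Y_e$ with $e\in A$.
Under $\sQ$ these identities hold for all $A$ and $B$.

Call a graph $C$ \emph{rooted} if it is connected on the vertex set $V_C=V(C)\cup\{1\}$.
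The empty graph is rooted.
The following is the only count we need.

\begin{lemma}[Tree bound]\label{lem:tree}
For every integer $1\le m\le1/\lambda$,
\[
\sum_{C\text{ rooted},\ |V_C|=m}\lambda^{|C|}\le(5\lambda n)^{m-1}.
\]
\end{lemma}

\begin{proof}
Choose $V_C$, then a spanning tree, then any set of further edges.
By Cayley's formula and $m!\ge m^me^{1-m}$, the sum is at most
\[
\binom{n-1}{m-1}m^{m-2}\,\lambda^{m-1}(1+\lambda)^{\binom m2}
\le(en)^{m-1}\lambda^{m-1}e^{(m-1)/2},
\]
and $e^{3/2}<5$.
\end{proof}

Let $K\ge1$ and $I=\One\{s\le K\}$.
Call a real function $f(Y)$ \emph{$K$-admissible} if
\begin{center}
(i) $f$ is a polynomial of degree at most $1/(2\lambda)$,\qquad or\qquad (ii) $K\le1/\lambda$.
\end{center}
We will use (i) with $K=n$, so that $I=1$, and (ii) with $K=2k$ and $f$ arbitrary.

\begin{proposition}[Detection inequality]\label{prop:det}
If $5\lambda\mu<1$ and $f$ is $K$-admissible with $\EE_\sQ f=0$, then
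\[
\big(\EE_\sP[If]\big)^2\le\left(\exp\left(\frac{25\lambda^2\mu^3}{1-5\lambda\mu}\right)-1\right)\EE_\sQ f^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:L},
\[
\EE_\sP[If]=\sum_{A\ne\varnothing}\EE_\xi[IX^A]\,\EE_\sQ[\chi_Af].
\]
Since $X^A=0$ unless $V(A)\subseteq S$, we have $|\EE_\xi[IX^A]|\le\rho^{|V(A)|}$.
A term with $|V(A)|>1/\lambda$ vanishes: in case (i) because $|A|\ge|V(A)|/2>\deg f$, and in case (ii) because $IX^A=0$.
A term also vanishes if some component of $A$ is a single edge $\{i,j\}$, because exchanging $u_i$ and $u_j$ negates $IX^A$.

Let $\mathcal A$ be the set of remaining nonempty graphs, and put $w(A)=\lambda^{|A|}\rho^{2|V(A)|}$.
The functions $\lambda^{-|A|/2}\chi_A$ are orthonormal under $\sQ$, so the Cauchy--Schwarz and Bessel inequalities give
\[
(\EE_\sP[If])^2\le\EE_\sQ f^2\cdot\sum_{A\in\mathcal A}w(A).
\]
The weight $w$ is multiplicative over components.
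Hence $1+\sum_{A\in\mathcal A}w(A)\le\prod_C(1+w(C))\le\exp(\sum_Cw(C))$, where $C$ ranges over connected graphs with $3\le|V(C)|\le1/\lambda$.
Applying Lemma~\ref{lem:tree} with each of the $n$ vertices as the root,
\[
\sum_Cw(C)\le n\sum_{m\ge3}\rho^{2m}(5\lambda n)^{m-1}=\mu\sum_{m\ge3}(5\lambda\mu)^{m-1}=\frac{25\lambda^2\mu^3}{1-5\lambda\mu}.\qedhere
\]
\end{proof}

\begin{proposition}[Recovery inequality]\label{prop:rec}
If $\rho+5\lambda\mu<1$ and $F_1,\dots,F_n$ are $K$-admissible, then
\[
\EE_\sP\|F(Y)-I\theta\|^2\ge\EE[Is]-\frac{\rho k}{1-\rho-5\lambda\mu}.
\]
\end{proposition}

\begin{proof}
Let $f=F_1$.
We will find $g(\xi,Y)$ such that
\begin{equation}\label{eq:goal}
\EE_\sP[I\theta_1f]=\EE_\sP[gf],\qquad \EE_\sP g^2\le\frac{\rho^2}{1-\rho-5\lambda\mu}.
\end{equation}
Then $\EE_\sP(f-I\theta_1)^2=\EE[I\theta_1]+\EE_\sP[f^2-2gf]\ge\EE[I\theta_1]-\EE_\sP g^2$.
By symmetry the same bound holds in every coordinate, and summing proves the proposition.

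Group the graphs in \eqref{eq:L} by the component $C$ of vertex $1$.
Writing $V=V_C$, this gives
\[
L=\sum_{C\text{ rooted}}X^C\chi_C\,L_{-V},\qquad\text{where}\quad L_{-V}=\prod_{e\cap V=\varnothing}(1+2qX_eY_e).
\]
The factor $\theta_1X^C$ depends only on the labels in $V$.
It vanishes unless $V\subseteq S$, in which case $I$ equals $J_V=\One\{|S\setminus V|\le K-|V|\}$.
Both $J_V$ and $L_{-V}$ depend only on the labels outside $V$.
Moreover, $L_{-V}=L$ on the event $S\cap V=\varnothing$, which is independent of those labels.
So, for each fixed $Y$,
\[
\EE_\xi[I\theta_1L]=\sum_C\EE[\theta_1X^C]\;\EE_\xi[J_VL_{-V}]\,\chi_C=\sum_C\EE[\theta_1X^C]\;\EE_\xi[g_CL],
\]
where
\[
g_C=\frac{\One\{S\cap V=\varnothing\}}{(1-\rho)^{|V|}}\,J_V\,\chi_C .
\]
Multiplying by $f$ and averaging over $\sQ$,
\[
\EE_\sP[I\theta_1f]=\sum_C\EE[\theta_1X^C]\;\EE_\sP[g_Cf].
\]

When $S\cap V=\varnothing$, the matrix $X$ vanishes on $C$, so \eqref{eq:orth} applies.
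It shows that the $g_C$ are orthogonal \emph{under $\sP$}, with $\EE_\sP g_C^2\le\lambda^{|C|}(1-\rho)^{-|V|}$.
Also, $\EE_\sP[g_Cf]=0$ if $|V|>1/\lambda$: in case (i) by \eqref{eq:orth}, since $|C|\ge|V|/2>\deg f$, and in case (ii) because $J_V=0$.
Thus $g=\sum_{C:\,|V_C|\le1/\lambda}\EE[\theta_1X^C]\,g_C$ satisfies the first part of \eqref{eq:goal}.
For the second, $|\EE[\theta_1X^C]|\le\rho^{|V|}$ and Lemma~\ref{lem:tree} give
\[
\EE_\sP g^2\le\sum_{m\ge1}\left(\frac{\rho^2}{1-\rho}\right)^m(5\lambda n)^{m-1}=\frac{\rho^2}{1-\rho-5\lambda\mu}.\qedhere
\]
\end{proof}

\subsection{Tools for Analysis of the Algorithms}\label{sec:tools}

The size $s$ has mean $k$ and variance at most $k$.
If $s>2k$ then $s\le2(s-k)^2/k$, so
\begin{equation}\label{eq:size}
\EE[s\One\{s>2k\}]\le2,\qquad \PP[s>2k]\le1/k.
\end{equation}
Since $k\to\infty$, Chebyshev's inequality gives $|s-k|\le k^{2/3}$ with high probability.
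When analyzing an algorithm under $\sP$, we condition on a value of $\xi$ with this property, and all estimates are uniform over such $\xi$.
Our estimators always have $|\hat S|\le2k$, so $\dKT\le2k^2$ and $\dH\le4k+s\One\{s>2k\}$.
By \eqref{eq:size}, strong recovery therefore follows once $\dH=o(k)$ and $\dKT=o(k^2)$ with high probability.

\begin{theorem}[{Bandeira and van Handel \cite[Corollary~3.12 and Remark~3.13]{BvH}}]
Let $W$ be a real symmetric $N\times N$ random matrix whose entries on and above the diagonal are independent, centered, at most $2$ in absolute value, and of variance at most $p$.
For an absolute constant $c$ and all $t\ge0$,
\[
\PP\big[\|W\|\ge c\sqrt{Np}+t\big]\le Ne^{-t^2/c}.
\]
\end{theorem}

Write $Z=U-U^\top$ with $U$ strictly upper triangular, and take $W=\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$.
Then $\|Z\|\le2\|W\|$, so with high probability
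\begin{equation}\label{eq:norm}
\|Z\|=O(\sqrt{np})\qquad\text{if }p=\Omega(\log n/n).
\end{equation}

\section{Proofs for Log-Density Setting}

Throughout, we translate the hypotheses on $\alpha,\beta,\gamma$ using \eqref{eq:dictionary}.
Note that $n^{2\alpha+\gamma}/8=1/(2\lambda)$.

\subsection{Computational Detection: Proof of Theorem~\ref{thm:cd}}

\subsubsection{Upper Bound}

Here $\lambda^2\mu^3\to\infty$, which says that $\tau=\lambda k^3$ is $\omega(n^{3/2})$.
Consider
\[
f(Y)=\sum_i\sum_{j<l}Y_{ij}Y_{il}.
\]
Each triple in $S$ contributes $1-1+1$ to $f(X)$, so $f(X)=\binom s3$.
Substituting $Y=2pqX+Z$,
\[
f(Y)=p\lambda\binom s3+\sum_{i<j}c_{ij}Z_{ij}+f(Z),\qquad
c_{ij}=2pq\Big(\sum_{l\ne j}X_{il}-\sum_{l\ne i}X_{jl}\Big).
\]
We have $|c_{ij}|\le4pqs$, and $c_{ij}=0$ except for the at most $sn$ pairs that meet $S$.
The monomials $Z_e$ and $Z_eZ_{e'}$ appearing here are distinct and multilinear, hence centered and uncorrelated.
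So, given $\xi$, the statistic $f(Y)/p$ has mean $\lambda\binom s3=(\frac16+o(1))\tau$ and variance at most
\[
4\lambda s^3n+n^3=O(\tau n+n^3)=o(\tau^2).
\]
Under $\sQ$ it has mean $0$ and variance at most $n^3=o(\tau^2)$.
By Chebyshev's inequality, the test $\One\{f(Y)\ge p\tau/12\}$ achieves strong detection.

\subsubsection{Lower Bound}

Here $\lambda^2\mu^3\to0$.
Since $(\lambda\mu)^3\le\lambda^2\mu^3$, also $\lambda\mu\to0$.
Proposition~\ref{prop:det}, applied with $K=n$ to $f-\EE_\sQ f$, gives \eqref{eq:fail} with $\eta^2=O(\lambda^2\mu^3)$ for all $f$ of degree at most $1/(2\lambda)$.
\qed

\subsection{Statistical Detection: Proof of Theorem~\ref{thm:sd}}

\subsubsection{Upper Bound}

By Theorem~\ref{thm:cd}, only the case $\beta>2\alpha+\gamma$ remains.
Then $\varepsilon=4\sqrt{\log n/(\lambda k)}\to0$.
Let $\sX$ be the set of matrices of rankings of $\lfloor k\rfloor$ vertices, so $|\sX|\le n^k$.

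For $|t|\le1$ we have $\EE[e^{tY_e}\mid\xi]\le1+2pqX_et+pt^2$, and so $\EE[e^{tZ_e}\mid\xi]\le e^{pt^2}$.
Each $X'\in\sX$ is supported on at most $k^2/2$ pairs.
The Chernoff bound with $t=\pm\varepsilon q$ therefore gives
\[
\PP\big[|\langle Z,X'\rangle|>\varepsilon pqk^2\mid\xi\big]\le2e^{-\varepsilon^2pq^2k^2/2}=2n^{-2k}.
\]
The same holds under $\sQ$, with $X=0$.
By a union bound, in either model, with high probability
\begin{equation}\label{eq:uniform}
\big|\langle Y,X'\rangle-2pq\langle X,X'\rangle\big|\le\varepsilon pqk^2\qquad\text{for all }X'\in\sX.
\end{equation}
Under $\sP$, if $X'$ is the matrix of $(S',\sigma')$, then
\begin{equation}\label{eq:overlap}
\langle X,X'\rangle=\binom{|S\cap S'|}2-2\dKT(\sigma,\sigma'),\qquad\text{so}\quad
\max_{X'\in\sX}\langle X,X'\rangle=\binom{\min\{s,\lfloor k\rfloor\}}2\sim\frac{k^2}2 .
\end{equation}
Thus, with high probability, $\max_{X'\in\sX}\langle Y,X'\rangle$ is $(1+o(1))pqk^2$ under $\sP$ and $o(pqk^2)$ under $\sQ$.
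Thresholding it at $pqk^2/2$ achieves strong detection.

\subsubsection{Lower Bound}

Here $\lambda k$, $\lambda\mu$, and $\lambda^2\mu^3$ all tend to $0$.
For $K=2k$ and large $n$, every function is $K$-admissible.
Given a test $T$, put $f=T-\EE_\sQ T$, so $|f|\le1$.
By Proposition~\ref{prop:det} and \eqref{eq:size},
\[
\big|\sP[T=1]-\sQ[T=1]\big|=|\EE_\sP f|\le|\EE_\sP[If]|+\PP[s>2k]=o(1).
\]
The two error probabilities of $T$ therefore sum to $1-o(1)$.
\qed

\subsection{Computational Recovery: Proof of Theorem~\ref{thm:cr}}

\subsubsection{Upper Bound}

We work under the general hypotheses of the theorem, which include the log-density case.
The algorithm of \cite{KSWY} takes a top unit eigenvector $\hat v$ of $\eye Y$ and sets
\[
\hat S=\Big\{j:|\hat v_j|^2\ge\frac1{2k}\Big\},\qquad z=\sum_{j\in\hat S}\hat v_j .
\]
It then lists $\hat S$ in decreasing order of $\arg(\hat v_j\bar z)\in[-\pi,\pi)$, with $\arg0=0$ and ties broken by index.
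Note that $|\hat S|\le2k$ and that the output does not depend on the phase of $\hat v$.

\paragraph{The signal}
If $\zeta^s=-1$ and $1\le a\le s$, then
\[
\sum_{b=1}^s\sgn(b-a)\zeta^b=\sum_{b=a+1}^{a+s-1}\zeta^b=\frac{1+\zeta}{1-\zeta}\,\zeta^a .
\]
Taking $\zeta=e^{-\eye(2r-1)\pi/s}$ shows that the eigenvalues of $\eye X$ are $\cot\frac{(2r-1)\pi}{2s}$ for $1\le r\le s$, together with $n-s$ zeros.
The gap between the top two is $\Delta\sim\frac{4k}{3\pi}$, and a top unit eigenvector $v$ is supported on $S$, with
\[
v_j=\frac{e^{\eye\phi_j}}{\sqrt s},\qquad \phi_j=\frac\pi s\Big(\frac{s+1}2-\sigma(j)\Big)\in\Big(-\frac\pi2,\frac\pi2\Big).
\]
These angles are evenly spaced and symmetric about $0$, so $\sum_jv_j$ is real and asymptotic to $\frac2\pi\sqrt k$.

\paragraph{The perturbation}
Choose the phase of $\hat v$ so that $v^*\hat v\ge0$.
Since $\hat v^*(\eye Y)\hat v\ge v^*(\eye Y)v$,
\[
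2pq\Delta\big(1-(v^*\hat v)^2\big)\le2pq\big(v^*(\eye X)v-\hat v^*(\eye X)\hat v\big)\le2\|Z\|.
\]
By \eqref{eq:norm}, with high probability $\|\hat v-v\|^2=2(1-v^*\hat v)=O(\frac{\sqrt n}{qk\sqrt p})=o(1)$.
So we may assume $\|\hat v-v\|\le\delta^2$ for a deterministic $\delta\to0$.

\paragraph{The rounding}
Call $j$ \emph{good} if $|\hat v_j-v_j|\le\delta/\sqrt k$.
All but at most $\delta^2k$ vertices are good.
For large $n$, a good vertex lies in $\hat S$ exactly when it lies in $S$, so $\dH(S,\hat S)\le\delta^2k$.
Next,
\[
\Big|z-\sum_jv_j\Big|\le|\hat S|^{1/2}\|\hat v-v\|+\frac{|S\setminus\hat S|}{\sqrt s}=o(\sqrt k),
\]
so $\arg z=o(1)$.
Hence $\arg(\hat v_j\bar z)=\phi_j+o(1)$ uniformly over good $j\in S$.
Two good vertices of $S$ can thus be misordered only if their ranks differ by $o(k)$.
There are $o(k^2)$ such pairs, and $o(k^2)$ pairs in $S$ containing a vertex that is not good.
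So $\dKT(\sigma,\hat\sigma)=o(k^2)$, and strong recovery follows as in Section~\ref{sec:tools}.

\subsubsection{Lower Bound}

Here $\lambda\mu\to0$ and $\rho\to0$.
Proposition~\ref{prop:rec} with $K=n$ gives $\MMSE_{\le D}\ge(1-O(\rho))k$ for all $D\le1/(2\lambda)$.
\qed

\subsection{Statistical Recovery: Proof of Theorem~\ref{thm:sr}}

\subsubsection{Upper Bound}

Let $\hat X$ maximize $\langle Y,X'\rangle$ over $X'\in\sX$, and let $(\hat S,\hat\sigma)$ be its ranking.
By \eqref{eq:uniform} and \eqref{eq:overlap}, with high probability
\[
\binom{|S\cap\hat S|}2-2\dKT(\sigma,\hat\sigma)=\langle X,\hat X\rangle\ge\max_{X'\in\sX}\langle X,X'\rangle-\varepsilon k^2=(1-o(1))\frac{k^2}2 .
\]
Since $|\hat S|\le k$, this forces $\dKT(\sigma,\hat\sigma)=o(k^2)$ and $|S\cap\hat S|=(1-o(1))k$.
The latter gives $\dH(S,\hat S)=o(k)$, and strong recovery follows as in Section~\ref{sec:tools}.

\subsubsection{Lower Bound}

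Here $\lambda\mu\le\lambda k\to0$ and $\rho\to0$.
For $K=2k$ and large $n$, every function is $K$-admissible.
Let $F$ be the indicator vector of any estimator $\hat S$.
The triangle inequality for the Hamming distance gives $\|F-I\theta\|^2\le\dH(S,\hat S)+(1-I)s$.
By Proposition~\ref{prop:rec} and \eqref{eq:size},
\[
\EE\,\dH(S,\hat S)\ge\EE[Is]-\EE[(1-I)s]-O(\rho k)\ge k-4-O(\rho k)=(1-o(1))k,
\]
which rules out weak support recovery.
\qed

\end{document}
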